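\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}

\title{A short proof of Pandolfi's controllability theorem\\
for equations with memory of fractional type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider diffusion equations with memory whose kernels satisfy a sector condition in the frequency domain, under smooth compactly supported controls acting in the interior or on the boundary. Pandolfi proved that these systems are approximately controllable. He also proved that such a system is a heat equation in disguise if every initial state can be steered to zero at all the times of an open interval. We give a short, self-contained proof of both statements. One elementary lemma on the Laplace transform constructs the solutions and reduces the first statement to unique continuation for eigenfunctions. The second follows from the same lemma and one identity, obtained by applying the laplacian to the transformed equation.
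\end{abstract}

\section{Introduction}

Let $\Omega$ be a bounded connected open subset of $\mathbb{R}^d$ with $C^2$ boundary. This note is concerned with the control system
\begin{equation}\label{eq:model}
K*w'=\Delta w+N*\Delta w+F,\qquad w(0)=w_0\in L^2(\Omega),
\end{equation}
where $(K*v)(t)=\int_0^tK(t-s)v(s)\dd s$. When $K$ is the Dirac delta $\delta$, this is the Coleman--Gurtin model~\cite{CG}, and it is the heat equation if also $N=0$. The weakly singular kernels
\begin{equation}\label{eq:frac}
K(t)=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad
N(t)=\frac{t^{\sigma-1}}{\Gamma(\sigma)},\qquad \alpha,\sigma\in(0,1),
\end{equation}
give a Caputo derivative on the left and a Riemann--Liouville integral on the right.

The distributed control $F$ acts in a nonempty open set $\Omega_a\subseteq\Omega$. The boundary control $f$ acts on a nonempty relatively open set $\Gamma_a\subseteq\partial\Omega$:
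\begin{equation}\label{eq:bc}
w=f\ \text{ on }\Gamma_a,\qquad w=0\ \text{ on }\partial\Omega\setminus\Gamma_a .
\end{equation}
We write $\D$ for spaces of smooth compactly supported functions. On $\partial\Omega$, ``smooth'' refers to restrictions of smooth functions.

\begin{Definition}\label{def:reach}
The controls admitted at time $T>0$ are
\[
F\in\D(\Omega_a\times(0,T)),\qquad f\in\D(\Gamma_a\times(0,T)),
\]
extended by zero. The reachable set $\R_d(w_0;T)$ consists of the states $w(T)$ obtained with $f=0$, and $\R_b(w_0;T)$ of those obtained with $F=0$.

The system is \emph{reducible to the heat equation} if $K=c(\delta+N)$ for some $c>0$.
\end{Definition}

In the reducible case \eqref{eq:model} reads $(\delta+N)*(cw'-\Delta w)=F$. Convolution with $\delta+N$ is invertible on bounded time intervals, which explains the name.

Our purpose is a short proof of the following theorem of Pandolfi \cite[Theorem~3 and Sect.~3]{P}.

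\begin{Theorem}\label{th:main}
Let the kernels satisfy Assumption~\ref{ass} below.
\begin{enumerate}
\item\label{it:approx} For every $T>0$ and $w_0\in L^2(\Omega)$, both $\R_d(w_0;T)$ and $\R_b(w_0;T)$ are dense in $L^2(\Omega)$.
\item\label{it:null} Fix $w_0\in L^2(\Omega)$ whose distributional laplacian is not in $L^2(\Omega)$. If the times $T$ such that
\[
0\in\R_d(w_0;T)\cup\R_b(w_0;T)
\]
have an accumulation point in $(0,+\infty)$, then the system is reducible to the heat equation. In particular, it is reducible if every initial state can be steered to zero at every time of a nonempty open subset of $(0,+\infty)$.
\end{enumerate}
\end{Theorem}

In item~\ref{it:null} one can take for $w_0$ the characteristic function of a ball with closure in $\Omega$.

Both items come from one principle, Lemma~\ref{le:step}: \emph{if a transfer function is bounded and holomorphic near infinity in a sector wider than a half plane, and its step response is constant on an interval, then the transfer function is constant.}

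Sect.~\ref{s:ass} contains the hypotheses, this lemma and the formulas for the solutions. Sect.~\ref{s:prev} compares our argument with earlier ones. Items~\ref{it:approx} and~\ref{it:null} are proved in Sections~\ref{s:approx} and~\ref{s:null}, and the two auxiliary results of Sect.~\ref{s:ass} in the Appendix. We use no result of~\cite{P} and no controllability theorem for the heat equation.

\subsection{The hypotheses and the formulas for the solutions}\label{s:ass}

Let $A$ be the laplacian with $\Dom A=H^2(\Omega)\cap H^1_0(\Omega)$. It is selfadjoint with compact resolvent. We denote its \emph{distinct} eigenvalues by $-\mu_n$, where $0<\mu_1<\mu_2<\cdots$. The inner product $\langle\cdot,\cdot\rangle$ of $L^2(\Omega)$ is linear in the first entry. We work with complex scalars; the real case follows by taking real parts.

The Green operator $G\in\mathcal{L}(L^2(\Gamma_a),L^2(\Omega))$ gives the harmonic function with boundary value $u$ on $\Gamma_a$ and $0$ elsewhere. It is defined by transposition:
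\begin{equation}\label{eq:G}
\langle Gu,A\varphi\rangle=\int_{\Gamma_a}u\,\overline{\partial_\nu\varphi},\qquad \varphi\in\Dom A .
\end{equation}
A hat denotes the Laplace transform, and we put
\[
J(\lambda)=1+\hat N(\lambda),\qquad
q(\lambda)=\frac{\hat K(\lambda)}{J(\lambda)},\qquad
m(\lambda)=\lambda q(\lambda).
\]

\begin{Assumption}\label{ass}
We have $K=k_0\delta+K_0$, where $k_0\ge0$ and $K_0$, $N$ are real functions. There are $r>0$ and $\beta\in(\pi/2,\pi)$ such that $e^{-rt}K_0(t)$ and $e^{-rt}N(t)$ are integrable on $(0,+\infty)$, and $\hat K$, $\hat N$ extend holomorphically to a neighborhood of
\[
S=\{\lambda:\ |\lambda|\ge r,\ |\arg\lambda|\le\beta\}.
\]
Moreover:
\begin{enumerate}
\item[(a)] on $S$, $\hat K$ is bounded and $J$ is bounded away from zero;
\item[(b)] there is $\vartheta<\pi$ such that $m\ne0$ and $|\arg m|\le\vartheta$ on $S$;
\item[(c)] $|m(\lambda)|\to+\infty$ as $\lambda\to+\infty$ along the real axis.
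\end{enumerate}
\end{Assumption}

Since the kernels are real, (b) and (c) give
\begin{equation}\label{eq:mpos}
m(\lambda)>0\ \text{ for }\lambda>r,\qquad \lim_{\lambda\to+\infty}m(\lambda)=+\infty .
\end{equation}

By a \emph{symbol} we mean a function $H$ with values in a Banach space which is holomorphic near $S$ and bounded on $S$. Let $\gamma$ be the boundary of $S$ (two rays and an arc), oriented from the lower to the upper half plane. The \emph{step response} of $H$ is
\begin{equation}\label{eq:step}
h(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}H(\lambda)\frac{\dd\lambda}{\lambda},\qquad t>0 .
\end{equation}

\begin{Lemma}\label{le:step}
The step response $h$ of a symbol $H$ is analytic on $(0,+\infty)$, and \eqref{eq:step} can be differentiated under the integral. For real $\lambda>r$ the function $e^{-\lambda t}h(t)$ is integrable on $(0,+\infty)$, and $\hat h(\lambda)=H(\lambda)/\lambda$.

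Consequently, if the zeros of $h'$ have an accumulation point in $(0,+\infty)$, then $H$ is constant on $(r,+\infty)$.
\end{Lemma}

Now fix $T>0$ and controls as in Definition~\ref{def:reach}, so that $\hat F$ and $\hat f$ are entire. After Laplace transformation and division by $J$, system \eqref{eq:model}, \eqref{eq:bc} becomes an elliptic problem for $W(\lambda)$, the transform of $w$:
\begin{equation}\label{eq:ell}
\Delta W=mW-qw_0-\hat F/J,\qquad W-G\hat f\in\Dom A .
\end{equation}
For $\lambda\in S$ the number $m(\lambda)$ is in the resolvent set of $A$, so the unique solution of \eqref{eq:ell} is
\begin{equation}\label{eq:W}
W=\frac1\lambda H_0w_0+H_d\hat F+H_b\hat f,
\end{equation}
where
\[
H_0=m(m-A)^{-1},\qquad H_d=\frac1J(m-A)^{-1},\qquad H_b=-A(m-A)^{-1}G .
\]
\emph{These three operator valued functions are symbols.} Indeed, if $\mu>0$ and $|\arg z|\le\vartheta$, projection on the bisector of the angle between $z$ and $\mu$ gives $|z+\mu|\ge(|z|+\mu)\cos(\vartheta/2)$. Boundedness follows from this, (a), (b) and the spectral theorem. We denote the three step responses by $h_0$, $h_d$, $h_b$.

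\begin{Definition}\label{def:sol}
The solution $w$ is the $L^2(\Omega)$-valued function, continuous for $t>0$, whose Laplace transform equals $W(\lambda)$ for large real $\lambda$.
\end{Definition}

There is at most one such function, by uniqueness of the Laplace transform. It is the solution considered in~\cite{P}, because \eqref{eq:W} is formula~(7) of that paper.

\begin{Lemma}\label{le:sol}
The solution exists and is given by
\begin{equation}\label{eq:duh}
w=h_0w_0+h_d*F'+h_b*f' .
\end{equation}
The functions $e^{\lambda T}\hat F(\lambda)$, $e^{\lambda T}\Delta\hat F(\lambda)$ and $e^{\lambda T}W(\lambda)$ decay exponentially in $L^2(\Omega)$ as $|\lambda|\to+\infty$ on $\gamma$, and
\begin{equation}\label{eq:wT}
w(T)=\frac1{2\pi i}\int_\gamma e^{\lambda T}W(\lambda)\dd\lambda .
\end{equation}
\end{Lemma}

\subsubsection{Discussion of the hypotheses}

Every pair of kernels allowed by \cite[Assumption~4]{P} satisfies Assumption~\ref{ass}. With the angles $\theta$, $\theta_A$ used there, take $\pi/2<\beta<\pi/2+\theta$, $\vartheta=\pi/2+\theta_A$ and $r$ large. Then (a) follows from items 5(a)i and 5(b) of that assumption, (b) from item~4, and (c) from items 5(a)ii and 5(b). We need no condition near $\lambda=0$.

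For the kernels \eqref{eq:frac} we have $\hat K=\lambda^{\alpha-1}$, $\hat N=\lambda^{-\sigma}$ and $m=\lambda^\alpha/J$. Take $\beta=3\pi/4$, and $r$ so large that $|\hat N|\le1/2$ on $S$. Then (a) and (c) are clear. Since $|\arg J|\le\pi/6$, (b) holds with $\vartheta=11\pi/12$. The same check covers $K=\delta$ (put $\alpha=1$) and $N=0$.

\subsection{Comments on earlier proofs}\label{s:prev}

For $K=\delta$ and regular $N$, approximate controllability goes back to Barbu and Iannelli~\cite{BI}, who treated a class of completely monotone kernels. Guerrero and Imanuvilov~\cite{GI} disproved controllability to zero for a constant kernel. Halanay and Pandolfi~\cite{HP} obtained both results for $C^1$ kernels, the negative one at the times where the resolvent kernel does not vanish. They used the idea that memory limits the smoothing of the initial state.

Limited smoothing is also studied in~\cite{WZZ,SV} for memory terms of lower order. It is used in~\cite{CEM} to exclude controllability to zero of the Caputo equation by localized interior controls that are merely bounded in time. The papers \cite{HP,SV,CEM} admit rougher controls than we do, but they do not cover the class of kernels in Theorem~\ref{th:main}. For that class the only proof we know is the one in~\cite{P}.

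We borrow the following ideas. The inversion formula in Lemma~\ref{le:step} is standard for parabolic Volterra equations, see~\cite{Pr}. The last assertion of the lemma, for the particular symbol $q$, is essentially \cite[Lemma~15]{P}. The passage from analyticity in time to a test on eigenfunctions is due to Fattorini~\cite{Fa} for semigroups. It was carried out for the Caputo equation in~\cite{FY,Fu} by means of Mittag-Leffler expansions. The function $\Psi$ of Sect.~\ref{s:null}, and its role as an obstruction to smoothing, come from~\cite{P}.

The simplifications with respect to~\cite{P} are these.
\begin{itemize}
\item There, approximate controllability is first proved on an infinite horizon. This uses Hardy space duality, a density lemma, a limit at $\lambda=0$, an invariant subspace of $A^{-1}$ and controllability of the heat equation. A Volterra equation, derived separately for the two controls, then leads back to finite time. Here Lemma~\ref{le:step} is applied directly to the transfer function of the control, and none of these steps is needed.
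\item There, the negative result compares three regularity statements: for the free evolution, for the distributed control and, through fractional powers of $A$, for the boundary control. Here the laplacian is applied in the sense of distributions, where it does not see the boundary values. The single identity \eqref{eq:key} then replaces all three.
\item The solutions are built from the same Lemma~\ref{le:step}, so no separate theory of the evolution operator is required.
\end{itemize}

\section{Approximate controllability}\label{s:approx}

Here we prove item~\ref{it:approx} of Theorem~\ref{th:main}. We need a classical fact, whose proof is recalled at the end of the section.

\begin{Lemma}\label{le:ucp}
Let $\varphi\in\Dom A$ and $A\varphi=-\mu\varphi$ with $\mu>0$. If $\varphi=0$ in $\Omega_a$, or if $\partial_\nu\varphi=0$ on $\Gamma_a$, then $\varphi=0$.
\end{Lemma}

A change of $w_0$ only translates the reachable sets, so we take $w_0=0$. They are then linear subspaces. Let $\xi$ be orthogonal to $\R_d(0;T)$ or to $\R_b(0;T)$; we must show that $\xi=0$. In the first case put $H=H_d$ and fix $u\in\D(\Omega_a)$. In the second put $H=H_b$ and fix $u\in\D(\Gamma_a)$.

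\emph{Step 1: the scalar symbol $\langle H(\lambda)u,\xi\rangle$ is constant for $\lambda>r$.} Let $y$ be its step response. Apply the control $\phi(t)u$, with $\phi\in\D(0,T)$. By \eqref{eq:duh},
\[
0=\langle w(T),\xi\rangle=\int_0^Ty(T-s)\phi'(s)\dd s=\int_0^Ty'(T-s)\phi(s)\dd s .
\]
Hence $y'=0$ on $(0,T)$, and Lemma~\ref{le:step} gives the claim.

\emph{Step 2: $\xi=0$.} Let $\xi_n$ be the projection of $\xi$ on the eigenspace of $-\mu_n$, and put
\[
\rho(z)=\sum_{n}\frac{b_n}{z+\mu_n},\qquad
b_n=\begin{cases}
\langle u,\xi_n\rangle&\text{(distributed control)},\\[1mm]
\mu_n\langle Gu,\xi_n\rangle=-\int_{\Gamma_a}u\,\overline{\partial_\nu\xi_n}&\text{(boundary control)}.
\end{cases}
\]
The last equality is \eqref{eq:G}. The eigenspaces are orthogonal, so $\sum|b_n|/\mu_n<+\infty$ by the Cauchy--Schwarz inequality. Thus $\rho$ is meromorphic in $\mathbb{C}$, has residue $b_n$ at $-\mu_n$, and tends to $0$ as $z\to+\infty$.

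The constant found in Step~1 equals $\rho(m(\lambda))/J(\lambda)$ in the distributed case and $\rho(m(\lambda))$ in the boundary case. Letting $\lambda\to+\infty$ and using \eqref{eq:mpos} and (a), we see that it is zero. So $\rho$ vanishes on $m((r,+\infty))$, which contains a half line by \eqref{eq:mpos}. Hence $\rho\equiv0$, and every residue $b_n$ is zero.

Since $u$ is arbitrary, we have $\xi_n=0$ in $\Omega_a$, or respectively $\partial_\nu\xi_n=0$ on $\Gamma_a$. By Lemma~\ref{le:ucp}, $\xi_n=0$ for every $n$, that is, $\xi=0$.\qed

\paragraph{The proof of Lemma~\ref{le:ucp}.}
Every distributional solution of $\Delta\varphi+\mu\varphi=0$ is real analytic, because $e^{\sqrt\mu\,s}\varphi(x)$ is harmonic in $(x,s)$. As $\Omega$ is connected, this settles the first case.

In the second case, take a ball $B$ centered on $\Gamma_a$ with $B\cap\partial\Omega\subseteq\Gamma_a$. Both $\varphi$ and $\partial_\nu\varphi$ vanish on $B\cap\partial\Omega$. By Green's formula, the extension of $\varphi$ by zero solves the same equation in the connected open set $\Omega\cup B$. It vanishes on the nonempty open set $B\setminus\overline\Omega$, hence everywhere.\qed

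\section{Controllability to zero and reduction to the heat equation}\label{s:null}

By (a), $q$ is a symbol. The derivative of its step response is
\[
\Psi(t)=\frac1{2\pi i}\int_\gamma e^{\lambda t}q(\lambda)\dd\lambda,\qquad t>0 .
\]
In this section $\Delta$ acts on distributions in $\Omega$.

\begin{Lemma}\label{le:key}
For every $w_0\in L^2(\Omega)$, every $T>0$ and all controls $F$, $f$ admitted at time $T$,
\begin{equation}\label{eq:key}
\Delta^2w(T)+\Psi(T)\,\Delta w_0\in L^2(\Omega).
\end{equation}
\end{Lemma}

\begin{proof}
Apply $\Delta$ to the equation in \eqref{eq:ell}, and use that equation again to replace $\Delta W$. This gives
\[
\Delta^2W+q\,\Delta w_0=V,\qquad V=m\bigl(mW-qw_0-\hat F/J\bigr)-\Delta\hat F/J .
\]
The function $V$ is continuous from $\gamma$ to $L^2(\Omega)$. Since $q$ and $1/J$ are bounded and $m=\lambda q$, Lemma~\ref{le:sol} shows that $e^{\lambda T}V(\lambda)$ decays exponentially on $\gamma$. Test the equality with a function in $\D(\Omega)$, multiply by $e^{\lambda T}/(2\pi i)$ and integrate over $\gamma$. By \eqref{eq:wT} we obtain
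\[
\Delta^2w(T)+\Psi(T)\,\Delta w_0=\frac1{2\pi i}\int_\gamma e^{\lambda T}V(\lambda)\dd\lambda\in L^2(\Omega).\qedhere
\]
\end{proof}

\begin{proof}[Proof of item~\ref{it:null} of Theorem~\ref{th:main}]
Let $\Delta w_0\notin L^2(\Omega)$. If $w(T)=0$, then \eqref{eq:key} forces $\Psi(T)=0$. So the zeros of $\Psi$ have an accumulation point in $(0,+\infty)$. By Lemma~\ref{le:step}, $q$ equals a constant $c$ on $(r,+\infty)$, and $c>0$ by \eqref{eq:mpos}. Thus $\hat K=c(1+\hat N)$, and uniqueness of the Laplace transform gives $K=c(\delta+N)$.
\end{proof}

\begin{Remark}
The proof allows $F$ and $f$ to act together, and it allows $\Omega_a=\Omega$ and $\Gamma_a=\partial\Omega$. For a system that is not reducible, the zeros of $\Psi$ form a set which depends only on the kernels and has no accumulation point in $(0,+\infty)$. At any other time, no $w_0$ with $\Delta w_0\notin L^2(\Omega)$ can be steered to zero by the controls of Definition~\ref{def:reach}.

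If $N=0$, the step response of $q=\hat K$ is $k_0+\int_0^tK_0(s)\dd s$. For the Caputo equation, therefore, $\Psi(t)=t^{-\alpha}/\Gamma(1-\alpha)$, and there are no exceptional times.
\end{Remark}

\appendix
\section{Appendix}

\subsection{The proof of Lemma~\ref{le:step}}

Let $t$ vary in a compact subset of the sector $\{t\neq0:\ |\arg t|<\beta-\pi/2\}$. Then $|e^{\lambda t}|\le e^{-\kappa|\lambda|}$ on both rays of $\gamma$, for some $\kappa>0$. So $h$ is holomorphic in this sector and can be differentiated under the integral.

For real $z>r$,
\[
\int_\gamma\int_0^{+\infty}\bigl|e^{(\lambda-z)t}\bigr|\dd t\,\frac{|\mathrm{d}\lambda|}{|\lambda|}
=\int_\gamma\frac{|\mathrm{d}\lambda|}{|\lambda|\,(z-\re\lambda)}<+\infty .
\]
Hence $e^{-zt}h(t)$ is integrable, and Fubini's theorem gives
\[
\hat h(z)=\frac1{2\pi i}\int_\gamma\frac{H(\lambda)}{\lambda(z-\lambda)}\dd\lambda=\frac{H(z)}z .
\]
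The last equality is Cauchy's formula in $S\cap\{|\lambda|\le R\}$, followed by the limit $R\to+\infty$. The boundary is traversed clockwise, and the outer arc contributes $O(1/R)$.

Finally, if the zeros of the analytic function $h'$ accumulate in $(0,+\infty)$, then $h$ is a constant $c$. So $H(z)=z\hat h(z)=c$ for $z>r$.\qed

\subsection{The proof of Lemma~\ref{le:sol}}

By Lemma~\ref{le:step}, $h_0$, $h_d$ and $h_b$ are continuous for $t>0$ and integrable near $0$. The functions $F'$ and $f'$ are continuous with compact support. So the right side of \eqref{eq:duh} is continuous for $t>0$. Its Laplace transform is \eqref{eq:W}, because $\widehat{F'}=\lambda\hat F$ and $\widehat{f'}=\lambda\hat f$. This proves existence and \eqref{eq:duh}.

Choose $\varepsilon\in(0,T)$ such that the controls vanish for $s\ge T-\varepsilon$. On the rays of $\gamma$,
\begin{equation}\label{eq:decay}
\bigl|e^{\lambda(T-s)}\bigr|\le e^{-\varepsilon|\lambda|\,|\cos\beta|},\qquad 0\le s\le T-\varepsilon .
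\end{equation}
Therefore $e^{\lambda T}$, $e^{\lambda T}\hat F$, $e^{\lambda T}\Delta\hat F=e^{\lambda T}\widehat{\Delta F}$ and $e^{\lambda T}\hat f$ decay exponentially on $\gamma$. By \eqref{eq:W}, so does $e^{\lambda T}W$. Estimate \eqref{eq:decay} also justifies the exchange of integrals in
\[
(h_d*F')(T)=\frac1{2\pi i}\int_\gamma\frac{H_d(\lambda)}{\lambda}\int_0^Te^{\lambda(T-s)}F'(s)\dd s\dd\lambda
=\frac1{2\pi i}\int_\gamma e^{\lambda T}H_d(\lambda)\hat F(\lambda)\dd\lambda .
\]
The same computation applies to $(h_b*f')(T)$. Adding $h_0(T)w_0$, as given by \eqref{eq:step}, we obtain \eqref{eq:wT}.\qed

\end{document}
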